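\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
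\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Dual Averaging With General Prox-Functions:\\ An Exact Characterization of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which convex functions $h$ can serve as the prox-function when the dual averaging (DA) method is applied to $\min_{x\in\R^n} f(\A x)+h(x)$, where $f$ is convex and Lipschitz. We consider all problems that satisfy a domain condition ensuring that the sub-problems of DA are solvable. We prove that DA solves all of them if and only if the conjugate $h^*$ is \emph{facially differentiable}: at each point, its subgradients must agree along the smallest face of $\cl\dom h^*$ containing that point. Every essentially strictly convex $h$ qualifies, and so do some indicator functions. If, in addition, $h$ is strongly convex near a solution, then the primal-dual gap is $O(1/k)$. No line search, monotonicity test or self-concordance is used, and $\dom h^*$ need not be open. In dual form, the results show that the Frank-Wolfe method with step-size $2/(k+3)$ converges at rate $O(1/k)$ for every essentially smooth convex function with locally Lipschitz gradient. This holds over every convex compact subset of the closure of the domain, from any feasible starting point interior to the domain.
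\end{abstract}

\section{Introduction}\label{sec:intro}

The dual averaging (DA) method~\cite{Nest09} produces each iterate by minimizing a prox-function plus an average of past linearizations of the objective. We study it for the problem
\begin{equation}
P_*:={\min}_{x\in\X}\;\{P(x):=f(\A x)+h(x)\}. \tag{P}\label{eq:P}
\end{equation}
Here $\X=\R^n$ and $\Y=\R^m$ carry arbitrary norms, $\A:\X\to\Y^*$ is linear, and
\begin{itemize}[itemsep=2pt,topsep=3pt]
\item $f:\Y^*\to\R$ is convex and Lipschitz, and is accessed through its subgradients;
\item the prox-function $h:\X\to\R\cup\{+\infty\}$ is proper, closed and convex, and is accessed by minimizing $h$ plus a linear function.
\end{itemize}
The Fenchel dual of~\eqref{eq:P}, written as a minimization problem, is
\begin{equation}
D_*:={\min}_{y\in\Y}\;\{D(y):=h^*(-\A^*y)+f^*(y)\}. \tag{D}\label{eq:D}
\end{equation}
The method is stated in Algorithm~\ref{algo:DA}. Its step-sizes are positive numbers that satisfy
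\begin{equation}
\beta_{k+1}=\beta_k+\alpha_k,\qquad \beta_k\to+\infty,\qquad \alpha_k/\beta_k\to0. \label{eq:weights}
\end{equation}
For convergence rates we take
\begin{equation}
\alpha_k=k+2,\qquad \beta_k=(k+1)(k+2)/2. \tag{Step}\label{eq:step}
\end{equation}
With this choice, Algorithm~\ref{algo:DA} is the DA method in~\cite[Algorithm~1]{Zhao25}, with its first subgradient replaced by the input $\bar s^0$ and its index shifted by one.

\begin{algorithm}[t]
\caption{Dual Averaging for~\eqref{eq:P}}\label{algo:DA}
\textbf{Input}: $\bar s^0\in\dom f^*$ with $-\A^*\bar s^0\in\inter\dom h^*$, and step-sizes satisfying~\eqref{eq:weights}

\textbf{For $k\ge0$}:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Choose $x^k\in\argmin_{x\in\X}\ \ip{\bar s^k}{\A x}+h(x)$
\item Choose $g^k\in\partial f(\A x^k)$
\item Set $\bar s^{k+1}:=(\beta_k\bar s^k+\alpha_kg^k)/\beta_{k+1}$
\end{enumerate}
\end{algorithm}

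For strongly convex $h$, Bach~\cite{Bach15} and Grigas~\cite{Grigas16} proved an $O(1/k)$ rate. Zhao~\cite{Zhao25} asked what remains true without strong convexity, and gave two answers for functions $h$ that are strongly convex on convex compact subsets of their domains. Let $\U:=-\A^*(\cl\dom f^*)$. If $\U\subseteq\inter\dom h^*$, then DA keeps its $O(1/k)$ rate. If instead $\dom h^*$ is open, then a modified method attains this rate by evaluating $D$ and rejecting the steps that do not decrease it. In both cases the points $-\A^*\bar s^k$ are kept away from the boundary of $\dom h^*$, in the first by assumption and in the second by a safeguard. These sufficient conditions leave open a more basic question:
\begin{center}
\emph{Exactly which prox-functions make the unmodified DA method converge?}
\end{center}

We answer this question for the problems in which $\U$ lies in the \emph{closure} of $\dom h^*$ and meets its interior. Without the inclusion, some averages of points in $\dom f^*$ make the sub-problem in Step~1 unbounded. The answer is a condition on $h^*$ that we call facial differentiability.

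Two instances illustrate the difficulty. Let $A$ be a nonnegative matrix with rows $A_1,\dots,A_m$ and no zero column, and consider
\begin{equation}
\min_x\ \max_{j}\,\ip{A_j}{x}-\sum_{i=1}^n\ln x_i
\qquad\text{and}\qquad
\min_x\ \max_{j}\,\ip{-A_j}{x}+\sum_{i=1}^n\exp(x_i). \label{eq:toy}
\end{equation}
The first is dual to log-optimal investment, and motivated the modified method in~\cite{Zhao25}. The second is dual to entropy maximization over a polytope. When $A$ has a zero entry, neither result of~\cite{Zhao25} applies to it. In both instances $\nabla h^*$ can be unbounded on $\U\cap\inter\dom h^*$, and nothing in Algorithm~\ref{algo:DA} visibly keeps the iterates bounded. We show that they are bounded nonetheless, and that the rate is $O(1/k)$. The argument uses no special property of the logarithm or the exponential.

\subsection{Main Contributions}

\begin{enumerate}[label=(\arabic*),leftmargin=20pt,itemsep=3pt]
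\item We \emph{characterize the prox-functions for which DA converges} (Theorem~\ref{thm:main}). DA solves every problem in the above class if and only if $h^*$ is facially differentiable. Strict convexity of $h$ is sufficient but not necessary. For example, the indicator of the region bounded by a branch of a hyperbola is a valid prox-function, whereas the indicator of the region bounded by a parabola is not.

\item We \emph{prove $O(1/k)$ primal-dual rates without safeguards}. Given facial differentiability, strong convexity near a solution is enough (Theorem~\ref{thm:local}). For every essentially strictly convex $h$, we identify a convex compact set that contains all primal iterates, and we give a non-asymptotic bound in terms of the strong convexity of $h$ on that set (Theorem~\ref{thm:global}).

\item We \emph{prove a recurrence property that holds for every convex $h$} (Lemma~\ref{lem:return}). The iterates keep returning to a fixed sub-level set of $P$. The level depends on $\dim\U$ in a way that is optimal up to a logarithm. This property underlies both results above.

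\item We \emph{characterize the convex objectives on which the open-loop Frank-Wolfe (FW) method drives its gap to zero}, over all feasible sets in the closed domain and under all linear perturbations (Corollary~\ref{cor:FW}). In particular, FW converges for all essentially smooth objectives. For convex design criteria that blow up at singular matrices, this rules out the divergent case in the dichotomy of Wu and Wynn~\cite{WW78}.
\end{enumerate}

\subsection{Notations}

We write $\inter$, $\ri$, $\cl$ and $\conv$ for interior, relative interior, closure and convex hull, and $\iota_\cC$ for the indicator function of a set $\cC$. The dual norm is $\norm{\cdot}_*$, and $\diam(\U):=\max_{u,u'\in\U}\norm{u-u'}_*$. The terms \emph{face}, \emph{essentially smooth} and \emph{essentially strictly convex} are used as in~\cite{Rock70}. A nonnegative sequence $\{a_k\}_{k\ge0}$ tends to zero \emph{in density} if
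\[
\lim_{k\to\infty}\ \frac1{\beta_k}\sum_{i<k:\ a_i>\eps}\alpha_i=0,\qquad\forall\,\eps>0.
\]
This implies $\liminf_k a_k=0$.

\section{Assumptions and Their Implications}\label{sec:assump}

Define
\[
\K:=\cl\dom h^*,\qquad \Q:=\cl\dom f^*,\qquad \U:=-\A^*(\Q).
\]
Then $\inter\K=\inter\dom h^*$. Since $f$ is Lipschitz, $\Q$ and $\U$ are convex and compact. Our only assumption that links $f$ and $\A$ to $h$ is the following.

\begin{assump}\label{assum:U}
$\U\subseteq\K$ and $\U\cap\inter\K\ne\emptyset$.
\end{assump}

Both problems in~\eqref{eq:toy} satisfy it. For a run of Algorithm~\ref{algo:DA}, we write
\[
u^k:=-\A^*\bar s^k,\qquad v^k:=-\A^*g^k,\qquad\text{so that}\qquad \beta_{k+1}u^{k+1}=\beta_ku^k+\alpha_kv^k.
\]

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{assum:U}, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item We have $-\A^*(\ri\Q)\subseteq\inter\K$, so every $\bar s^0\in\ri\Q$ is a valid input.
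\item Algorithm~\ref{algo:DA} is well-defined, with $u^k\in\U\cap\inter\K$, $v^k\in\U$ and $x^k\in\partial h^*(u^k)$.
\item There are $c_0>0$ and $c_1\in\R$ with $P(x)\ge c_0\norm{x}-c_1$ for all $x$. Moreover, \eqref{eq:P} has an optimal solution and $P_*=-D_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

Fix an optimal solution $x^*$ of~\eqref{eq:P}, and define the nonnegative, closed and convex functions
\[
E(u):=h^*(u)+h(x^*)-\ip{u}{x^*},\qquad E_f(y):=f^*(y)+f(\A x^*)-\ip{y}{\A x^*}.
\]
Their zero sets are $\partial h(x^*)$ and $\partial f(\A x^*)$, respectively, and
\begin{equation}
D(y)-D_*=E(-\A^*y)+E_f(y). \label{eq:split}
\end{equation}
Let $\xi^k:=x^k-x^*$, so that $\xi^k\in\partial E(u^k)$ and $\A\xi^k\in\partial E_f(g^k)$. The Fenchel-Young equalities give
\[
\ip{u^k}{\xi^k}=E(u^k)+h(x^k)-h(x^*),\qquad -\ip{v^k}{\xi^k}=E_f(g^k)+f(\A x^k)-f(\A x^*).
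\]
Adding them, we obtain the quantity that our analysis will track:
\begin{equation}
G_k:=\ip{u^k-v^k}{\xi^k}=E(u^k)+E_f(g^k)+\big(P(x^k)-P_*\big). \label{eq:G}
\end{equation}
All three terms on the right are nonnegative. In addition, the subgradient inequality for $E_f$ gives
\begin{equation}
\ip{v^k+\A^*y}{\xi^k}=\ip{y-g^k}{\A\xi^k}\le E_f(y),\qquad\forall\,y\in\Y. \label{eq:response}
\end{equation}

We now state the condition on $h$.

\begin{definition}[Facial differentiability]\label{def:FD}
The function $h^*$ is \emph{facially differentiable} if, for all $u,e\in\X^*$,
\[
u\pm e\in\K\quad\text{and}\quad x,x'\in\partial h^*(u)\qquad\Longrightarrow\qquad\ip{e}{x-x'}=0.
\]
\end{definition}

At an interior point of $\K$, this is ordinary differentiability. At a boundary point, it concerns only the directions within the smallest face of $\K$ containing that point. It imposes nothing at extreme points of $\K$, or at points where $\partial h^*$ is empty.

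\subsection{Certificates for Facial Differentiability}

The implication in Definition~\ref{def:FD} holds whenever $t\mapsto h^*(u+te)$ is differentiable at $0$, since the derivative then equals $\ip{e}{x}$ for every $x\in\partial h^*(u)$.

\begin{example}
The function $h^*$ is facially differentiable in each of the following cases.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item $h$ is essentially strictly convex. Then $\partial h^*$ is single-valued on $\inter\K$ and empty elsewhere~\cite[Theorems~26.1 and~26.3]{Rock70}. This covers all Legendre functions, all functions that are strictly convex on their domains, and hence all prox-functions considered in~\cite{Zhao25}.
\item $h^*=\psi+\iota_\cC$, where $\psi$ is convex and differentiable on $\R^n$ and $\cC$ is closed and convex with nonempty interior. An example is the Huber function $h$.
\item $h$ is the indicator of $\{x>0:\prod_ix_i\ge1\}$. Then $h^*(u)=-n\prod_i(-u_i)^{1/n}$ on $\K=-\R^n_+$. It is smooth in the interior and vanishes on every proper face.
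\end{itemize}
\end{example}

\begin{example}
Facial differentiability fails if $h$ is the indicator of a convex compact set with more than one point, since then $\K=\X^*$ and $\partial h^*(0)=\dom h$. It also fails for the indicator of $\{x\in\R^2:x_2\le-x_1^2/4\}$. Here $h^*(u)=u_1^2/u_2$ is infinitely differentiable on $\inter\K=\{u_2>0\}$, but Definition~\ref{def:FD} is violated at $u=0$ with $e=(1,0)$.
\end{example}

\section{A Recurrence Property of Algorithm~\ref{algo:DA} for Arbitrary $h$}\label{sec:return}

This section uses only Assumption~\ref{assum:U}. Fix $y^\circ\in\ri\Q$ and define
\begin{equation}
N:=1+\dim\U,\quad M:=8N\log_2(2N),\quad \sigma:=\frac1{16M},\quad H:=\max_{y\in(1-\sigma)\Q+\sigma y^\circ}D(y)-D_*. \label{eq:constants}
\end{equation}
The maximum is taken over a compact subset of $\ri\Q$, on which $D$ is continuous by Lemma~\ref{lem:basic}(i). Thus $H$ is finite, even when $D$ is unbounded on $\Q$.

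\begin{lemma}\label{lem:return}
Let Assumption~\ref{assum:U} hold. Let $j\ge0$ and $a>0$, write $\gamma_i:=\beta_i-\beta_j$, and suppose that $\alpha_i\le a/M$ for all $i\ge j$ with $\gamma_i\le2a$. Then there is an index $i$ with $a\le\gamma_i\le2a$ such that
\begin{equation}
\beta_iE(u^i)+\sigma\gamma_iG_i\le\beta_jE(u^j)+2H\gamma_i. \label{eq:return}
\end{equation}
\end{lemma}

The idea is that whenever~\eqref{eq:return} fails, $v^i$ points in a direction that has received little weight since iteration $j$. A volume count shows that this cannot happen at every step.

\begin{proof}
Fix $i>j$. Let $v^+$ and $v^-$ maximize and minimize $\ip{\cdot}{\xi^i}$ over $\U$, and put
\[
\omega_i:=\ip{v^+-v^-}{\xi^i},\qquad \ell_i(v):=\ip{v^+-v}{\xi^i}.
\]
Then $0\le\ell_i\le\omega_i$ on $\U$, and $G_i\le\omega_i$. The points $z^\pm:=(1-\sigma)v^\pm-\sigma\A^*y^\circ$ have the form $-\A^*y^\pm$ with $y^\pm\in(1-\sigma)\Q+\sigma y^\circ$. By~\eqref{eq:split}, $E(z^+)\le H$ and $E_f(y^-)\le H$. Also, $\ell_i(z^+)\le\sigma\omega_i$ and $\ell_i(z^-)\ge(1-\sigma)\omega_i$. Taking $y=y^-$ in~\eqref{eq:response} gives
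\begin{equation}
\ell_i(v^i)\ge(1-\sigma)\omega_i-H. \label{eq:large}
\end{equation}
Next, let $z:=(\beta_ju^j+\gamma_iz^+)/\beta_i$. By convexity of $E$ and $\xi^i\in\partial E(u^i)$,
\[
\beta_jE(u^j)+\gamma_iH\ \ge\ \beta_iE(z)\ \ge\ \beta_iE(u^i)+\sum_{l=j}^{i-1}\alpha_l\ip{z^+-v^l}{\xi^i}.
\]
Since $\ip{z^+-v^l}{\xi^i}=\ell_i(v^l)-\ell_i(z^+)$, it follows that
\begin{equation}
\beta_iE(u^i)+\sum_{l=j}^{i-1}\alpha_l\ell_i(v^l)\le\beta_jE(u^j)+\gamma_i(H+\sigma\omega_i). \label{eq:compare}
\end{equation}
As $G_i\le\omega_i$ and $\sigma\le1/8$, inequality~\eqref{eq:compare} implies~\eqref{eq:return} if $\omega_i\le4H$, or if the sum in~\eqref{eq:compare} is at least $2\sigma\gamma_i\omega_i$.

Suppose that~\eqref{eq:return} fails for every $i$ in $I:=\{i:a\le\gamma_i\le2a\}$. Then for each $i\in I$ we have $\omega_i>4H\ge0$ and, using~\eqref{eq:large},
\begin{equation}
\ell_i(v^i)\ge\omega_i/2,\qquad \sum_{l=j}^{i-1}\alpha_l\ell_i(v^l)\le4\sigma a\,\omega_i. \label{eq:bad}
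\end{equation}
We work in the $N$-dimensional linear span of $\U\times\{1\}$, where $\ell_i$ extends to a linear functional. Let $\cB$ be the convex hull of $\pm(\U\times\{1\})$, which has positive volume in this space. Put $q^l:=(v^l,1)$ and
\[
\cZ_i:=4\sigma a\,\cB+\sum_{l=j}^{i-1}\alpha_l\,[-q^l,q^l].
\]
Let $i\in I$. By~\eqref{eq:bad}, $|\ell_i|\le8\sigma a\omega_i$ on $\cZ_i$, and $\ell_i(q^i)\ge\omega_i/2$. Hence every chord of $\cZ_i$ parallel to $q^i$ has length at most $32\sigma a=2a/M$, measured in multiples of $q^i$. Passing to $\cZ_{i+1}$ lengthens each such chord by $2\alpha_i$. By Fubini's theorem and $M\alpha_i/a\le1$,
\[
\vol(\cZ_{i+1})\ge(1+M\alpha_i/a)\vol(\cZ_i)\ge2^{M\alpha_i/a}\vol(\cZ_i).
\]
The bound on the step-sizes shows that $I=\{i_0,\dots,i_1\}$ is nonempty, with $\gamma_{i_0}\le a+a/M$ and $2a<\gamma_{i_1+1}\le2a+a/M$. Thus $\sum_{i\in I}M\alpha_i/a\ge M-1$. On the other hand,
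\[
4\sigma a\,\cB\subseteq\cZ_{i_0},\qquad \cZ_{i_1+1}\subseteq(4\sigma a+2a+a/M)\,\cB=(8M+5)\,4\sigma a\,\cB.
\]
Comparing volumes gives $2^{(M-1)/N}\le8M+5$. But $1\le\log_2(2N)\le N$, so
\[
2^{(M-1)/N}\ge(2N)^7>69N^2\ge8M+5,
\]
a contradiction.
\end{proof}

\begin{corollary}\label{cor:return}
Let Assumption~\ref{assum:U} hold, use~\eqref{eq:step}, and put $\Gamma:=32MH+D(\bar s^0)-D_*$. For every $k$ with $\beta_k\ge1+18M^2$, there is $i\le k$ with $\beta_i\ge\beta_k/2$ and $P(x^i)\le P_*+\Gamma$.
\end{corollary}

\begin{proof}
Take $j=0$ and $a:=(\beta_k-1)/2\ge9M^2$. If $\gamma_i=i(i+3)/2\le2a$, then $\alpha_i\le2\sqrt a+2\le3\sqrt a\le a/M$. Lemma~\ref{lem:return} gives $i$ with $\beta_k/2\le\beta_i\le\beta_k$ and $G_i\le16M(2H+E(u^0)/a)\le\Gamma$. Now use~\eqref{eq:G}.
\end{proof}

\begin{remark}[Dependence on the dimension]
The factor $M=O(N\log N)$ cannot be replaced by $o(N)$. Let $\Delta_n$ be the unit simplex, and take $h=\iota_{-n\Delta_n}$, $f(x)=\max_i(-x_i)$ and $\A$ the identity. Then $N=n$, $P_*=1$, and $D-D_*\le1$ on $\Q$. Step~1 may always return a vertex, in which case $P(x^k)-P_*=n-1$ for all $k$.
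\end{remark}

\section{Characterizing the Convergence of Algorithm~\ref{algo:DA}}\label{sec:main}

The following theorem is our main result. A \emph{run} allows any valid input and any choices in Steps~1 and~2.

\begin{theorem}\label{thm:main}
Let $h$ be proper, closed and convex, with $\inter\dom h^*\ne\emptyset$. The following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item $h^*$ is facially differentiable.
\item For all $f$ and $\A$ satisfying Assumption~\ref{assum:U}, and all step-sizes satisfying~\eqref{eq:weights}, every run of Algorithm~\ref{algo:DA} has these properties: $G_k$, and hence $P(x^k)-P_*$, tends to zero in density, and every cluster point of $\{\bar s^k\}_{k\ge0}$ solves~\eqref{eq:D}.
\item For all $f$ and $\A$ satisfying Assumption~\ref{assum:U}, every run of Algorithm~\ref{algo:DA} with~\eqref{eq:step} has $\inf_kP(x^k)=P_*$.
\end{enumerate}
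\end{theorem}

Clearly (b) implies (c). We prove the other two implications in turn.

\subsection{Sufficiency: (a) Implies (b)}

We pass to a scaling limit of the run. The limit path visits finitely many faces of $\K$. Facial differentiability yields a Lyapunov function on each face, and Lemma~\ref{lem:return} prevents this function from jumping upward when the face changes.

\medskip\noindent\textbf{Step 1: The scaling limit.}
Let $z:[0,\infty)\to\X^*$ be the piecewise linear path with $z(0)=0$ and $z(\beta_k)=\beta_ku^k$. Its derivative is $u^0$ on $(0,\beta_0)$ and $v^k$ on $(\beta_k,\beta_{k+1})$, and so lies in $\U$. Let $r\to\infty$ along an arbitrary subsequence of $\{\beta_k\}_{k\ge0}$. By the Arzel\`a-Ascoli theorem, along a further subsequence the paths $z_r(t):=z(rt)/r$ converge locally uniformly to a Lipschitz path $\zeta$. We have $\zeta(0)=0$, and all difference quotients of $\zeta$ lie in $\U$. Limits and $o(1)$ terms below refer to this subsequence. Define
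\[
u(t):=\zeta(t)/t\quad(t>0),\qquad t_i:=\beta_i/r,\qquad \lambda_i:=\alpha_i/r=t_{i+1}-t_i.
\]
By~\eqref{eq:weights}, the mesh of the grid $\{t_i\}$ tends to zero on bounded intervals. Also, $u^i-u(t_i)\to0$ uniformly for $t_i$ in any compact subset of $(0,\infty)$.

Let $\F(t)$ be the unique face of $\K$ with $u(t)\in\ri\F(t)$; it is closed~\cite[Theorem~18.2 and Corollary~18.1.1]{Rock70}. For $0<t'<t''$,
\begin{equation}
u(t'')=\frac{t'}{t''}\,u(t')+\Big(1-\frac{t'}{t''}\Big)\frac{\zeta(t'')-\zeta(t')}{t''-t'}. \label{eq:face}
\end{equation}
Both points on the right lie in $\U\subseteq\K$, so both lie in $\F(t'')$. Hence $\F(t')\subseteq\F(t'')$. Distinct nested faces have distinct dimensions, so there are finitely many times $0=T_0<T_1<\dots<T_q=\infty$ such that $\F(t)$ is constant on each $(T_l,T_{l+1})$.

In Steps~2--4, fix $J=[t',t'']\subset(T_l,T_{l+1})$ with $t'<t''$. Let $\F$ be the corresponding face and $\cL$ the linear subspace parallel to its affine hull. Identifying $\X$ and $\X^*$ with $\R^n$, let $\Pi$ be the orthogonal projection onto $\cL$.

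\medskip\noindent\textbf{Step 2: Most of the points $v^i$ are near $\F$.}
Let $\pi_r$ be the measure on $\U$ that places mass $\lambda_i$ at $v^i$ for each $i$ with $t_i\in J$. Any weak cluster point $\pi$ of these measures has mass $t''-t'$. Its barycenter is the difference quotient in~\eqref{eq:face}, which lies in $\F$.

We claim that $\pi$ is supported on $\F$. Otherwise some closed ball $O$ disjoint from $\F$ has $\pi(O)>0$. The barycenter of $\pi$ is then a convex combination of points of $\K$ that gives positive weight to the barycenter of $\pi|_O$. As $\F$ is a face, the latter point lies in $\F\cap O$, which is impossible.

Therefore $\int\dist(\cdot,\F)\,d\pi_r\to0$. By Markov's inequality there are numbers $\eta_r\to0$ such that the indices with $t_i\in J$ and $\dist(v^i,\F)>\eta_r$ have total weight $\sum\lambda_i=o(1)$. Call the remaining indices with $t_i\in J$ \emph{good}. Every $t\in J$ is a limit of grid points $t_i$ with $i$ good.

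\medskip\noindent\textbf{Step 3: The good iterates are bounded.}
Suppose that $\norm{\xi^i}\to\infty$ along a sequence of good indices. Passing to a subsequence, we have $t_i\to t\in J$, $v^i\to v\in\F$ and $\xi^i/\norm{\xi^i}\to\nu$. For each $w\in\dom h^*$, the subgradient inequality gives $\ip{w-u^i}{\xi^i}\le E(w)$. Dividing by $\norm{\xi^i}$ and taking limits, we obtain $\ip{w-u(t)}{\nu}\le0$ for all $w\in\K$. Since $u(t)\in\ri\F$, this forces $\ip{u(t)-v}{\nu}=0$. However, \eqref{eq:G} and Lemma~\ref{lem:basic}(iii) give
\[
\ip{u^i-v^i}{\xi^i}\ge c_0\norm{x^i}-c_1-P_*,
\]
and so $\ip{u(t)-v}{\nu}\ge c_0>0$, a contradiction.

Thus there is $R$, independent of $r$, such that $\norm{\xi^i}\le R$ for all good $i$. The graph of $\partial E$ is closed, so for every $t\in J$ the set $\partial E(u(t))$ contains an element of norm at most $R$. Consequently, $t\mapsto E(u(t))$ is finite and Lipschitz on $J$, and
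\begin{equation}
|E(u^i)-E(u(t_i))|\le R\norm{u^i-u(t_i)}_*=o(1)\qquad\text{uniformly over good }i. \label{eq:values}
\end{equation}

\medskip\noindent\textbf{Step 4: Descent on a face.}
By~(a), all elements of $\partial E(u(t))$ have the same projection onto $\cL$. Call it $p(t)$. If $\xi_s\in\partial E(w_s)$, $\norm{\xi_s}\le R$ and $w_s\to u(t)$, then every cluster point of $\{\xi_s\}$ lies in $\partial E(u(t))$, and so $\Pi\xi_s\to p(t)$. It follows that $p$ is continuous on $J$ and, by compactness of $J$, that
\begin{equation}
\Pi\xi^i-p(t_i)\to0\qquad\text{uniformly over good }i. \label{eq:proj}
\end{equation}
For $t,\hat t\in J$ we have $u(\hat t)-u(t)\in\cL$, and therefore
\[
\ip{u(\hat t)-u(t)}{p(t)}\le E(u(\hat t))-E(u(t))\le\ip{u(\hat t)-u(t)}{p(\hat t)}.
\]
Hence $E(u(t))$ has derivative $\ip{\dot u(t)}{p(t)}$ for almost every $t\in J$. Define $\psi(t):=tE(u(t))$. Since $t\dot u=\dot\zeta-u$,
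\[
\psi(t'')-\psi(t')=\int_JE(u(t))\,dt-\int_J\ip{u(t)-\dot\zeta(t)}{p(t)}\,dt.
\]
The derivatives $\dot z_r$ are bounded and $z_r\to\zeta$ uniformly on $J$, so $\dot z_r\to\dot\zeta$ weakly in $L^2(J)$. As $p$ is continuous, the last integral equals
\[
\lim_r\ \sum_{t_i\in J}\lambda_i\ip{u^i-v^i}{p(t_i)}.
\]
The inner products here are bounded, so the indices that are not good contribute $o(1)$. For good $i$, the vector $u^i-v^i$ is within $o(1)$ of $\cL$. By~\eqref{eq:proj} and $\norm{\xi^i}\le R$, the inner product then equals $\ip{u^i-v^i}{\xi^i}+o(1)=G_i+o(1)$, uniformly. We conclude that
\begin{equation}
\psi(t'')-\psi(t')=\int_JE(u(t))\,dt-\lim_r\sum_{i\text{ good}}\lambda_iG_i. \label{eq:descent}
\end{equation}
Since $G_i\ge E(u^i)$, \eqref{eq:values} shows that the right side is nonpositive. Thus $\psi$ is finite and nonincreasing on each interval $(T_l,T_{l+1})$.

\medskip\noindent\textbf{Step 5: No upward jumps.}
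We show by induction on $l$ that $\psi=0$ on $(T_l,T_{l+1})$. Let $\eta>0$ be small enough that $T_l+4\eta<T_{l+1}$ and, if $l\ge1$, that $T_l-\eta>T_{l-1}$.

If $l=0$, take $j=0$, so that $t_j\to0$. If $l\ge1$, take indices $j=j(r)$ with $t_j\to T_l-\eta$ that are good for a small interval around $T_l-\eta$. In both cases $t_jE(u^j)\to0$; for $l\ge1$ this follows from~\eqref{eq:values} and the induction hypothesis.

Since the mesh tends to zero, Lemma~\ref{lem:return} applies with $a=2\eta r$ for large $r$. It yields indices $i=i(r)$ with
\[
2\eta\le t_i-t_j\le4\eta,\qquad t_iE(u^i)\le8\eta H+o(1).
\]
Any cluster point $t$ of these times $t_i$ lies in $[T_l+\eta,T_l+4\eta]$, and $\psi(t)\le8\eta H$ because $E$ is closed. By monotonicity, $\psi\le8\eta H$ on $[T_l+4\eta,T_{l+1})$. Letting $\eta\downarrow0$ completes the induction. Since $E$ is closed and $u(\cdot)$ is continuous, $E(u(t))=0$ for all $t>0$.

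\medskip\noindent\textbf{Step 6: Conclusion.}
Now~\eqref{eq:descent} gives $\sum_{i\text{ good}}\lambda_iG_i\to0$ for each $J$. Finitely many such intervals $J$ cover $(0,1)$ up to arbitrarily small length. So for each $\eps>0$, the indices with $t_i<1$ and $G_i>\eps$ have total weight $o(1)$. The initial subsequence of $\{\beta_k\}_{k\ge0}$ was arbitrary, and hence $G_k\to0$ in density.

In particular, $E_f(g^k)\to0$ in density. Since $E_f$ is closed and $\Q$ is compact, the bounded sequence $\dist(g^k,\partial f(\A x^*))$ also tends to zero in density. By convexity of the distance function, $\dist(\bar s^k,\partial f(\A x^*))\to0$. Thus $E_f(y)=0$ for every cluster point $y$ of $\{\bar s^k\}_{k\ge0}$. Finally, start Step~1 from a subsequence along which $\bar s^k\to y$. Then $u(1)=-\A^*y$, so $E(-\A^*y)=0$. By~\eqref{eq:split}, $y$ solves~\eqref{eq:D}. \qed

\subsection{Necessity: (c) Implies (a)}\label{sec:necessity}

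Suppose that (a) fails. We construct a function $f$ with at most three affine pieces on which the iterates stay bounded away from optimality. There are $\bar u,e\in\X^*$ and $x^*,p\in\X$ such that
\[
\bar u\pm2e\in\K,\qquad x^*\pm p\in\partial h^*(\bar u),\qquad \kappa:=\ip{e}{p}>0.
\]
Define $E$ from this point $x^*$ as in Section~\ref{sec:assump}. Then $E\ge0=E(\bar u)$ and $\pm p\in\partial E(\bar u)$. Let $w:=\bar u$ if $\bar u\in\inter\K$, and otherwise let $w$ be any point of $\inter\K$. Put $d:=w-\bar u$, and choose $\eps\in(0,1/16]$ so that
\begin{equation}
2\eps\big(2E(w)+2\kappa+|\ip{d}{p}|\big)<\kappa/8. \label{eq:eps}
\end{equation}
Consider the points
\begin{equation}
u=\bar u+2\lambda(ae+b\eps d),\qquad 0<\lambda\le1,\quad 1/4\le|a|\le3/4,\quad 0<b\le2. \label{eq:region}
\end{equation}
Each is a convex combination of $\bar u$, $\bar u\pm2e$ and $w$, with positive weight on $w$, and so lies in $\inter\K$. We need two facts about the subgradients $\xi\in\partial E(u)$ at these points.

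\medskip\noindent\textbf{Fact 1: $\sign(a)\ip{e}{\xi}>\kappa/2$.}
By the symmetry $(e,p)\mapsto(-e,-p)$, we may assume $a>0$. Suppose that $\ip{e}{\xi}\le\kappa/2$. The inequality $\ip{w-u}{\xi}\le E(w)$ gives
\[
(1-2\lambda b\eps)\ip{d}{\xi}\le E(w)+2\lambda a\ip{e}{\xi}\le E(w)+\kappa,
\]
and so $\ip{d}{\xi}\le2E(w)+2\kappa$. Monotonicity of $\partial E$ gives $\ip{ae+b\eps d}{\xi-p}\ge0$. Hence
\[
\kappa/8\le a(\kappa-\ip{e}{\xi})\le b\eps\ip{d}{\xi-p},
\]
which contradicts~\eqref{eq:eps}.

\medskip\noindent\textbf{Fact 2: There is $R$ such that $\norm{\xi}\le R$ whenever $b\ge1/8$.}
The points in~\eqref{eq:region} with $\lambda=1$ and $b\ge1/8$ form a compact subset of $\inter\K$. So $E\le C$ on a closed $\rho$-neighborhood of this set, for some $C,\rho>0$. By convexity and $E(\bar u)=0$, we have $E\le\lambda C$ on the ball of radius $\lambda\rho$ around $u$. Since $E(u)\ge0$, we may take $R=C/\rho$.

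\medskip
Now let $\Y:=\X^*$, let $\A$ be the identity, and define
\[
f(x^*+\xi):=-\ip{\bar u}{\xi}+\max\big\{|\ip{e}{\xi}|,\ -\eps\ip{d}{\xi}-\eps R\norm{d}_*\big\}.
\]
Then $\U=\conv\{\bar u+e,\bar u-e,\bar u+\eps d\}$, and Assumption~\ref{assum:U} holds. Since $\bar u\in\partial h(x^*)$,
\begin{equation}
P(x^*+\xi)\ge P(x^*)+|\ip{e}{\xi}|,\qquad\forall\,\xi\in\X, \label{eq:sharp}
\end{equation}
and so $x^*$ is optimal. Run Algorithm~\ref{algo:DA} with~\eqref{eq:step} from $\bar s^0=-u^0$, where $u^0:=\bar u+\frac34e+\frac14\eps d$. Always choose $g^k$ to be the gradient of an active affine piece of $f$.

We claim that
\begin{equation}
\beta_k(u^k-\bar u)=\alpha_k(a_ke+b_k\eps d),\qquad 1/4\le|a_k|\le3/4,\quad 0<b_k\le2. \label{eq:invariant}
\end{equation}
As $\alpha_k/\beta_k=2/(k+1)$, this says that $u^k$ has the form~\eqref{eq:region}. The claim holds for $k=0$, with $a_0=3/8$ and $b_0=1/8$. Assume that it holds up to $k$. By Fact~1, step $k$ is of one of two types:
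\begin{align*}
&\text{(I)}&v^k&=\bar u-\sign(a_k)e, & \alpha_{k+1}a_{k+1}&=\alpha_k(a_k-\sign(a_k)), & \alpha_{k+1}b_{k+1}&=\alpha_kb_k;\\
&\text{(II)}&v^k&=\bar u+\eps d, & \alpha_{k+1}a_{k+1}&=\alpha_ka_k, & \alpha_{k+1}b_{k+1}&=\alpha_k(b_k+1).
\end{align*}
By Facts~1 and~2, type~(II) requires $b_k<1/8$. Hence $0<b_{k+1}\le2$ in either case. Step~$0$ is of type~(I), and a step of type~(II) gives $b_{k+1}\ge2/3$. So every step of type~(II) is immediately preceded by one of type~(I), and at most $(k+1)/2$ of the steps $0,\dots,k$ are of type~(II).

Let $\delta_k:=\alpha_k(|a_k|-1/2)+1/4$, so that $\delta_0=0$. Type~(I) gives $\delta_{k+1}=-\delta_k$, and type~(II) gives $\delta_{k+1}=\delta_k-1/2$. Therefore $|\delta_{k+1}|\le(k+1)/4$, and
\[
\big||a_{k+1}|-1/2\big|\le\frac{k+2}{4(k+3)}<\frac14.
\]
This proves~\eqref{eq:invariant}. By Fact~1 and~\eqref{eq:sharp}, $P(x^k)\ge P_*+\kappa/2$ for all $k$, so (c) fails. The proof of Theorem~\ref{thm:main} is complete. \qed

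\section{Convergence Rate Analysis of Algorithm~\ref{algo:DA}}\label{sec:rate}

Once the iterates are under control, rates follow from the usual primal-dual estimate (cf.~\cite{Bach15,Nest18}), which we derive for completeness. For $k\ge1$ let $\bar x^k:=(\beta_k-\beta_0)^{-1}\sum_{i<k}\alpha_ix^i$, and for $k\ge0$ let
\[
\rho_k:=h^*(u^{k+1})+h(x^k)-\ip{u^{k+1}}{x^k}.
\]

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{assum:U}, for all $k\ge1$,
\begin{equation}
(\beta_k-\beta_0)\big(P(\bar x^k)+D(\bar s^k)\big)\le\beta_0\big(D(\bar s^0)-D_*\big)+\sum_{i<k}\beta_{i+1}\rho_i. \label{eq:gap}
\end{equation}
Moreover, $\beta_{i+1}\rho_i\le\alpha_i\diam(\U)\norm{x^{i+1}-x^i}$. If~\eqref{eq:step} is used and $h$ is $\mu$-strongly convex on $[x^i,x^{i+1}]$, then $\beta_{i+1}\rho_i\le\diam(\U)^2/\mu$.
\end{lemma}

\begin{proof}
By the definition of $\rho_i$ and the Fenchel-Young equalities,
\[
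\beta_{i+1}h^*(u^{i+1})=\beta_ih^*(u^i)-\alpha_i\big(P(x^i)+f^*(g^i)\big)+\beta_{i+1}\rho_i.
\]
Add the inequality $\beta_{i+1}f^*(\bar s^{i+1})\le\beta_if^*(\bar s^i)+\alpha_if^*(g^i)$, sum over $i<k$, and use $P_*=-D_*$. This gives
\[
\beta_k\big(D(\bar s^k)-D_*\big)+\sum_{i<k}\alpha_i\big(P(x^i)-P_*\big)\le\beta_0\big(D(\bar s^0)-D_*\big)+\sum_{i<k}\beta_{i+1}\rho_i,
\]
and~\eqref{eq:gap} follows by convexity of $P$. Next, if $h$ is $\mu$-strongly convex on $[x^i,x^{i+1}]$ with $\mu\ge0$, then
\[
\rho_i=\ip{u^{i+1}}{x^{i+1}-x^i}-h(x^{i+1})+h(x^i)\le\ip{u^{i+1}-u^i}{x^{i+1}-x^i}-\frac\mu2\norm{x^{i+1}-x^i}^2.
\]
We have $\norm{u^{i+1}-u^i}_*\le\alpha_i\diam(\U)/\beta_{i+1}$. Taking $\mu=0$ gives the second claim. For $\mu>0$ we get $\rho_i\le\norm{u^{i+1}-u^i}_*^2/(2\mu)$, and the last claim follows because $\alpha_i^2/\beta_{i+1}\le2$ under~\eqref{eq:step}.
\end{proof}

Our first rate needs curvature only near the solution.

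\begin{theorem}\label{thm:local}
Let Assumption~\ref{assum:U} hold, let $h^*$ be facially differentiable, and suppose that
\begin{equation}
\partial h^*(u)=\{x^*\},\qquad\forall\,u\in\partial h(x^*). \label{eq:unique}
\end{equation}
Then $\{u^k\}_{k\ge0}$ lies in a compact subset of $\inter\dom h^*$, and
\[
x^k\to x^*,\qquad P(x^k)\to P_*,\qquad D(\bar s^k)\to D_*.
\]
If $h$ is $\mu$-strongly convex on the intersection of $\dom h$ with a ball around $x^*$, then~\eqref{eq:unique} holds automatically, and under~\eqref{eq:step},
\[
\limsup_{k\to\infty}\ k\big(P(\bar x^k)+D(\bar s^k)\big)\le\frac{2\diam(\U)^2}{\mu}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and~\eqref{eq:split}, every cluster point $u$ of the bounded sequence $\{u^k\}_{k\ge0}$ lies in $\partial h(x^*)$. By~\eqref{eq:unique}, $h^*$ is differentiable at $u$ and $u\in\inter\dom h^*$~\cite[Theorem~25.1]{Rock70}. This proves the first claim. Upper semicontinuity of $\partial h^*$ at such points~\cite[Corollary~24.5.1]{Rock70} gives $x^k\to x^*$. Hence $P(x^k)-P_*\le G_k\le\diam(\U)\norm{\xi^k}\to0$. By Lemma~\ref{lem:gap}, $\beta_{i+1}\rho_i=o(\alpha_i)$, and so $D(\bar s^k)\to D_*$.

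For $u\in\partial h(x^*)$, the set $\partial h^*(u)$ consists of the minimizers of $h-\ip{u}{\cdot}$. It is convex and contains $x^*$, so strong convexity near $x^*$ implies~\eqref{eq:unique}. Then $x^i$ lies in the ball for all large $i$, and thus $\beta_{i+1}\rho_i\le\diam(\U)^2/\mu$ for all large $i$. Now use~\eqref{eq:gap} and $\beta_k-\beta_0=k(k+3)/2$.
\end{proof}

Every essentially strictly convex $h$ satisfies~\eqref{eq:unique}. For such $h$, Corollary~\ref{cor:return} also gives a non-asymptotic result. With $\Gamma$ as in that corollary and $\theta:=1/(1+18M^2)$, define
\begin{align*}
\cT&:=\{u\in\U:\ u\in\partial h(x)\text{ for some $x$ with }P(x)\le P_*+\Gamma\},\\
\cV&:=\big(\tfrac12\cT+\tfrac12\U\big)\cup\big(\theta u^0+(1-\theta)\U\big),\qquad \cS:=\conv\big(\nabla h^*(\cV)\big).
\end{align*}

\begin{theorem}\label{thm:global}
Let Assumption~\ref{assum:U} hold, let $h$ be essentially strictly convex, and use~\eqref{eq:step}. Then $\cS$ is a well-defined convex compact subset of $\dom h$, and $x^k\in\cS$ for all $k\ge0$. If $h$ is $\mu_\cS$-strongly convex on $\cS$, then
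\[
P(\bar x^k)+D(\bar s^k)\le\frac{2\diam(\U)^2}{\mu_\cS\,(k+3)}+\frac{2\big(D(\bar s^0)-D_*\big)}{k(k+3)},\qquad\forall\,k\ge1.
\]
\end{theorem}

\begin{proof}
The sub-level sets of $P$ are compact and the graph of $\partial h$ is closed, so $\cT$ is compact. Since $h^*$ is essentially smooth, $\cT\subseteq\dom\partial h^*=\inter\K$. Hence $\cV$ is a compact subset of $\inter\K$, where $\nabla h^*$ is continuous. This proves the claims about the set $\cS$.

It remains to show that $u^k\in\cV$, since Lemma~\ref{lem:gap} then gives the rate. For $i\le k$,
\[
u^k\in(\beta_i/\beta_k)\,u^i+(1-\beta_i/\beta_k)\,\U\ \subseteq\ \lambda u^i+(1-\lambda)\,\U,\qquad\forall\,\lambda\in[0,\beta_i/\beta_k].
\]
If $\beta_k<1/\theta$, take $i=0$ and $\lambda=\theta$. Otherwise, take $i$ from Corollary~\ref{cor:return}, so that $u^i\in\cT$, and take $\lambda=1/2$.
\end{proof}

\subsection{Some Remarks on Theorems~\ref{thm:local} and~\ref{thm:global}}

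First, $\mu_\cS>0$ whenever $h$ is strongly convex on convex compact subsets of its domain, as assumed in~\cite{Zhao25}. It is also positive whenever $h$ is Legendre with a continuous positive definite Hessian, since then $\cS\subseteq\inter\dom h$. In particular, both problems in~\eqref{eq:toy} are covered.

Second, the constant $\mu_\cS$ may be very small, because $\cS$ must contain the early iterates. By Theorem~\ref{thm:local}, the asymptotic constant depends only on $\diam(\U)$ and the curvature of $h$ near $x^*$. The algorithm needs none of these quantities, and it evaluates neither $P$ nor $D$.

Third, the inclusion $\U\subseteq\K$ is used throughout. The modified method in~\cite{Zhao25} does not need it when $\dom h^*$ is open, and that case lies outside our results.

\section{Related Work}

Because DA is dual to the (generalized) FW method~\cite{Bach15,Grigas16}, much of the closest work concerns FW with an unbounded gradient.

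\subsection{Methods with safeguards}

Krishnan, Lacoste-Julien and Sontag~\cite{KLS15} handle an entropic objective by contracting the feasible set toward an interior point. The contraction in~\eqref{eq:constants} is of the same kind, but appears only in our analysis. For generalized self-concordant objectives and logarithmically homogeneous barriers, Dvurechensky et al.~\cite{Dvu23} and Zhao and Freund~\cite{ZF23} obtain $O(1/k)$ rates with adaptive step-sizes. Carderera, Besan\c{c}on and Pokutta~\cite{CBP24} combine open-loop step-sizes with domain and monotonicity tests. The modified DA method of Zhao~\cite{Zhao25} uses such a test without assuming self-concordance.

\subsection{Unmodified methods for particular objectives}

Wynn~\cite{Wynn70} proved convergence of an open-loop method for D-optimal design, and P\'azman~\cite{Paz74} treated D$_s$-optimal design. Wu and Wynn~\cite{WW78} proved a dichotomy for general regular design criteria: either the values converge to the optimum, or they are unbounded. They excluded the second case under additional conditions that cover most trace and determinant criteria. Odor et al.~\cite{Odor16} proved an $O(1/k)$ rate with step-size $2/(k+3)$ for Poisson phase retrieval, by bounding the gradient along the iterates. Their result is the closest precedent for Theorem~\ref{thm:global}, and its proof uses the sum-of-logarithms form of the objective. Yang et al.~\cite{Yang24} analyze a DA-type method with a logarithmic regularizer and no projection, for online fair allocation. On the negative side, Nesterov~\cite{Nest18} gave a nonsmooth objective on which FW fails.

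Two of our tools have well-known antecedents. Passing to a continuous-time limit is standard in stochastic approximation~\cite{BHS05}, and Stolyar~\cite{Sto05} used fluid limits to analyze an FW-type scheduling rule. The volume count in Lemma~\ref{lem:return} is a zonotope analogue of the determinant-growth argument used in sequential design and linear bandits (see, e.g.,~\cite{APS11}). To our knowledge, facial differentiability, its necessity and sufficiency, and the recurrence property for arbitrary $h$ have not appeared before.

\section{Concluding Remarks: Consequences for Frank-Wolfe}

Let $\phi$ be proper, closed and convex with $\inter\dom\phi\ne\emptyset$, and let $\cC\subseteq\cl\dom\phi$ be convex and compact. Starting from $u^0\in\cC\cap\inter\dom\phi$, the open-loop FW method iterates
\[
x^k\in\partial\phi(u^k),\qquad v^k\in\argmin_{v\in\cC}\,\ip{v}{x^k},\qquad u^{k+1}=(1-\tau_k)u^k+\tau_kv^k,
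\]
where $\tau_k\in(0,1)$, $\tau_k\to0$ and $\sum_k\tau_k=\infty$. Its gap at iteration $k$ is $\ip{u^k-v^k}{x^k}$.

\begin{corollary}\label{cor:FW}
In this setting, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item If $\phi$ is facially differentiable, then every cluster point of $\{u^k\}_{k\ge0}$ minimizes $\phi$ over $\cC$, and the gap has limit inferior zero.
\item If $\phi$ is not facially differentiable, then for some linear perturbation of $\phi$, some segment or triangle $\cC$, and some run with $\tau_k=2/(k+3)$, the gap is bounded away from zero.
\item If $\phi$ is essentially smooth, then $\phi(u^k)\to\min_\cC\phi$. If also $\nabla\phi$ is locally Lipschitz on $\inter\dom\phi$ and $\tau_k=2/(k+3)$, then $\phi(u^k)-\min_\cC\phi=O(1/k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $h=\phi^*$, $f(x)=\max_{v\in\cC}\ip{-v}{x}$ and $\A$ the identity, and set $\beta_0=1$ and $\beta_{k+1}=\beta_k/(1-\tau_k)$. Then $\U=\cC$, \eqref{eq:weights} holds, and FW is Algorithm~\ref{algo:DA}. The choice $\tau_k=2/(k+3)$ gives~\eqref{eq:step}.

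For (i), the gap equals $P(x^k)+D(\bar s^k)$, which is at most $G_k+E_f(\bar s^k)$. Since $E_f$ is affine on $\Q$, Theorem~\ref{thm:main} gives both claims.

For (ii), use the example in Section~\ref{sec:necessity}. If $\bar u\in\inter\K$, then $d=0$ and the third piece of $f$ is redundant. Otherwise $\bar u\pm e$ lie in a supporting hyperplane of $\K$ that misses $\bar u+\eps d$, so $\U$ is a triangle. In either case $f^*$ is affine on its domain. The run is therefore an FW run for $\phi$ plus a linear function, and its gap is at least $P(x^k)-P_*\ge\kappa/2$.

For (iii), Theorem~\ref{thm:local} gives convergence and places the iterates in a convex compact subset of $\inter\dom\phi$. A locally Lipschitz gradient is Lipschitz on that set, so $\rho_k=O(\tau_k^2)$. The rate follows from~\eqref{eq:gap}.
\end{proof}

A convex design criterion that is differentiable on the positive definite matrices, and tends to $+\infty$ at singular ones, is essentially smooth. Part~(iii) therefore excludes the unbounded case of the Wu-Wynn dichotomy for every such criterion.

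Theorem~\ref{thm:main} gives no rate under facial differentiability alone. It remains open to find a quantitative form of this condition that gives sharp rates when the dual solution corresponds to a boundary point of $\K$.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

For (i), we have $\ri\Q=\ri\dom f^*$ and $-\A^*(\ri\Q)=\ri\U\subseteq\inter\K$, by~\cite[Theorems~6.3 and~6.6, Corollary~6.5.2]{Rock70}.

For (ii), suppose that $u^k\in\U\cap\inter\K$, which holds for $k=0$. The solution set in Step~1 is $\partial h^*(u^k)$, and it is nonempty. Also $g^k\in\dom f^*$, so $v^k\in\U\subseteq\K$. The point $u^{k+1}$ is a convex combination of $u^k$ and $v^k$ with positive weight on $u^k$, and hence lies in $\U\cap\inter\K$.

For (iii), choose $c_0>0$ and $C\in\R$ such that $h^*\le C$ on the ball of radius $c_0$ around $u^0$. Then $h(x)\ge\ip{u^0}{x}+c_0\norm{x}-C$, while $f(\A x)\ge-\ip{u^0}{x}-f^*(\bar s^0)$. Adding these gives the lower bound on $P$. As $P$ is proper and closed, it has a minimizer $x^*$. Since $f$ is finite, there is $y^*\in\partial f(\A x^*)$ with $-\A^*y^*\in\partial h(x^*)$~\cite[Theorems~23.8 and~23.9]{Rock70}. Then $P(x^*)+D(y^*)=0$, and weak duality gives $P_*=-D_*$. \qed

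\end{document}
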